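# Local Versus Global Optimality on Lie Groups: Constant-Factor Bounds and Where They Fail

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton methods for trajectory optimization, such as the projection operator method on Lie groups, certify only local optimality. We determine, in terms of the number of inputs and the step (the depth of the Lie brackets), when local optimality bounds the cost globally in the minimum-energy problem for driftless systems. On a stratified group, every local minimizer is within a factor of the global minimum that depends only on the dimension, provided that the step is at most two, or that it is three and the group is free or has at most three inputs. For every other step and number of inputs, some stratified group has strict local minimizers with an arbitrarily large cost ratio. So does every free nilpotent group of step at least four. For short normal extremals of equiregular systems without symmetry, the sharp range is step at most two, or step three with two inputs. A bound with an additive constant holds for kinematic problems on SO(3), SE(3), and SU(N), when the attitude is fully actuated and the translational inputs satisfy a bracket condition. The upper bounds rest on a trace inequality for the Riccati equation.**

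***Index Terms*—Global optimality, Lie groups, Morse index, nonholonomic systems, optimal control, Riccati equations.**

## I. INTRODUCTION

Nonlinear optimal control problems are usually solved by local methods. The projection operator approach of Hauser [2], extended to Lie groups by Saccon, Hauser, and Aguiar [1], solves a Riccati equation at each iteration. It seeks a trajectory that satisfies the second-order sufficient condition (SSC). This condition compares a trajectory only with its neighbors, so a distant trajectory might perform the same maneuver at a tiny fraction of the cost.

This paper shows that Lie brackets decide whether that can happen. Consider minimum-energy steering with $m\ge2$ inputs and step $s$. The table gives the exact range in which the cost of an SSC trajectory is at most a constant times the optimal cost, for every system of the given class.

| Class of systems | Exact range |
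|---|---|
| Free nilpotent groups | $s\le3$ |
| All stratified groups | $s\le 2$, or $s=3$ and $m\le3$ |
| All equiregular systems (short trajectories) | $s\le2$, or $s=3$ and $m=2$ |

In the first two rows, the constant is independent of the target, the horizon, the input weights, and the structure constants. There the bound covers all local minimizers, including abnormal ones. We also prove a bound for rigid body kinematics, which applies to the SO(3) example of [1].

Local and global optimality already differ in step two [3]. The time at which global optimality is lost is known for particular groups, including the Engel and Cartan groups [4], [5]. Agrachev, Gentile, and Lerario [6] relate energy to the topology of the trajectory space in step two. That case of our first theorem is the easy one, because the second variation then bounds the costate. In step three, the costate of an SSC trajectory of unit length can be arbitrarily large, at several different scales simultaneously.

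Three earlier works are closest to this one. Le Donne and Paddeu [7] use dilations to bound the length of a normal extremal in a stratified group by a power of the distance, with a constant that depends on the costate. We use their identity, and our main task is to remove that dependence. Le Brigant, Lichtenfelz, and Preston [8] bound the conjugate time of left-invariant metrics on compact semisimple groups. This is the case of Theorem 2.4 with index zero and no translations or tracking terms. Bravo-Doddoli and Montgomery [9] study the turn-back geodesics on which our step-four example is based.

Two further ideas are borrowed. Integrating a Riccati equation along a trajectory without conjugate points goes back to Hopf [10]. The treatment of abnormal minimizers by passing to a subgroup is from [11], [12].

Section II states the results, and Section III proves the trace inequality. Sections IV, V, and VI treat stratified groups, systems without symmetry, and rigid bodies. Section VII works out the counterexamples, and Section VIII concludes. Abnormal minimizers are handled in Appendix A.

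## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. Notation and Definitions

Consider a smooth bracket generating system on an $n$-dimensional manifold, together with its energy:

$$\dot g=\sum_{i=1}^m u_iX_i(g),\quad g(0)=g_0,\qquad h(u)=\frac12\int_0^{t_f}|u|^2\,dt. \tag{1}$$

The $X_i$ are pointwise independent, and inputs are bounded and measurable. A positive definite input weight is absorbed in the choice of the $X_i$.

Write $E(u)=g(t_f)$, and let $h^*$ be the infimum of $h$ over all inputs with the same final state as $u$. Then $h^*=d^2/(2t_f)$, where $d$ is the sub-Riemannian distance between the endpoints. This distance is continuous, by the Chow–Rashevskii theorem. The *length* of the trajectory is $T=\int|u|\,dt$.

The system is *equiregular* if, for each $j$, the brackets of length at most $j$ span a space of constant dimension. Its *step* $s$ is the first $j$ for which this dimension is $n$.

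A *stratified group* is a simply connected Lie group with $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$, $[\mathfrak g_1,\mathfrak g_j]=\mathfrak g_{j+1}$, and $\mathfrak g_{s+1}=0$. On such a group, the $X_i$ are a left-invariant basis of $\mathfrak g_1\cong\mathbb R^m$.

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. For multilinear forms, $|\cdot|$ is the operator norm and $|\cdot|_W$ is the norm of the restriction to $W$. The Frobenius norm is $\|\cdot\|$.

*Definition 2.1:* An input $u$ is an *extremal of index at most $k$* if, for some covector $\mu$,

$$Dh(u)+\mu\cdot DE(u)=0$$

and $D^2h(u)+\mu\cdot D^2E(u)$ has index at most $k$ on $\ker DE(u)$. It is an *SSC extremal* if this form is $L^2$-coercive there. It is a *local minimizer* if it minimizes $h$ among the $L^\infty$-close inputs with the same final state.

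Extremals are thus normal by definition. For (1) they have constant speed, so that $h/h^*=(T/d)^2$. SSC extremals are strict local minimizers.

In [1], the endpoint constraint is replaced by a smooth terminal cost $\Psi$. Every local minimizer of $h+\Psi\circ E$ is an extremal of index zero, with $\mu=D\Psi$. The results below compare its running cost with the least running cost of reaching the same final state.

### B. Main Results

*Theorem 2.1 (Stratified Groups):* Let $G$ be a stratified group such that

1. $s\le2$; or
2. $s=3$ and $m\le3$; or
3. $s=3$ and $G$ is free nilpotent.

There is a constant $C_m$, depending only on $m$, such that every extremal of index at most $k$ satisfies

$$h\le C_m\,(k+n)^{18}\,h^*. \tag{2}$$

Every local minimizer, normal or abnormal, satisfies (2) with $k=n$.

*Theorem 2.2 (No Symmetry):* Let (1) be equiregular, with $s\le2$ or $(m,s)=(2,3)$. For every compact set and every $k$, there are $\varepsilon,C>0$ with the following property. Every extremal of index at most $k$ and length at most $\varepsilon$ that starts in the compact set satisfies $h\le Ch^*$.

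*Theorem 2.3 (Sharpness):* Let $m\ge2$. There are SSC extremals with $h/h^*$ arbitrarily large

1. in every free nilpotent group of step $s\ge4$, and in the two-input chained form of every dimension $n\ge5$;
2. in some stratified group with $m$ inputs and step $s$, whenever $s\ge4$, or $s=3$ and $m\ge4$;
3. in some equiregular system with $m$ inputs and step $s$, whenever $s\ge4$, or $s=3$ and $m\ge3$. Here the extremals can be taken arbitrarily short, starting in a fixed compact set.

For the last result, let $H$ be a compact connected semisimple group acting orthogonally on $\mathbb R^N$, $N\ge0$. Let $U\subset\mathbb R^N$ be a subspace such that $U$ and $\mathfrak hU$ span $\mathbb R^N$. On $H\ltimes\mathbb R^N$, consider

$$\dot q=q\omega,\quad \dot x=qv,\qquad h(u)=\int_0^{t_f}\Big(\tfrac12|u-u_d(t)|_R^2+V(q,t)\Big)dt, \tag{3}$$

where $u=(\omega,v)\in\mathfrak h\times U$. The data $u_d$ and $V\ge0$ are smooth. The constant positive definite weight $R$ may couple $\omega$ and $v$. One example is a vehicle on SE(3) whose inputs are its three angular rates and its surge speed.

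*Theorem 2.4 (Rigid Bodies):* For every $k$ there is a constant $C$, depending on the data in (3) but not on the endpoints, such that every extremal of index at most $k$ satisfies

$$\sup_t|u(t)|\le C\big(1+|x(t_f)-x(0)|\big),\qquad h\le C(1+h^*).$$

Every local minimizer of (3) is an extremal of index at most $n=\dim H+N$.

## III. A TRACE INEQUALITY FOR THE RICCATI EQUATION

On a Lie group, the second variation contains a skew term that pairs the costate with a Lie bracket. In [1, eq. (89)], this term is the off-diagonal block of the weighting matrix. The following lemma bounds its square integral.

*Lemma 3.1:* Let $\Omega(t)$ and $S(t)$, $t\in[t_0,t_1]$, be Lipschitz families of skew and symmetric bilinear forms on a Euclidean space $W$. Suppose that

$$Q(z)=\int_{t_0}^{t_1}\big(|\dot z|^2+\Omega(z,\dot z)+\dot S(z,z)\big)\,dt$$

has index less than $K$ on $H_0^1$. Let $\kappa>0$ satisfy $|\Omega(t)|\le\kappa$, and $|S(t)-S(t')|\le\kappa$ whenever $|t-t'|\le1/\kappa$. Then

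$$\int_{t_0}^{t_1}\|\Omega\|^2dt\le4\operatorname{tr}\big(S(t_1)-S(t_0)\big)+20K\kappa\dim W, \tag{4}$$

$$|S(t)-S(t_0)|\le|S(t_1)-S(t_0)|+5K\kappa\quad\text{for all }t. \tag{5}$$

*Proof:* Write $\Omega(z,z')=z'^T\Omega z$. The Jacobi equations are

$$\dot z=\pi-\tfrac12\Omega z,\qquad \dot\pi=\tfrac12\Omega^T\dot z+\dot Sz.$$

Let $(Z,\Pi)$ be the matrix solution with initial value $(0,I)$. By the Morse index theorem, $Z$ is singular at fewer than $K$ interior times. These times divide $(t_0,t_1)$ into at most $K$ open intervals. On each such interval $J$, the symmetric matrix $P=-\Pi Z^{-1}$ solves

$$\dot P+\dot S=(P+\tfrac12\Omega)^T(P+\tfrac12\Omega).$$

Symmetric and skew matrices are orthogonal, so

$$\operatorname{tr}\dot P+\operatorname{tr}\dot S=\|P\|^2+\tfrac14\|\Omega\|^2.$$

Multiply by $\varphi^2$, with $\varphi$ compactly supported in $J$, and integrate by parts. Since $-2\varphi\dot\varphi\operatorname{tr}P\le\varphi^2\|P\|^2+\dot\varphi^2\dim W$, we obtain

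$$\tfrac14\int_J\varphi^2\|\Omega\|^2\le\int_J\varphi^2\operatorname{tr}\dot S+\dim W\int_J\dot\varphi^2.$$

By density, this holds for $\varphi=\min\{1,\kappa\operatorname{dist}(t,\partial J)\}$. For this choice, the last term is at most $2\kappa\dim W$. Replacing $\varphi^2$ by $1$ on the left costs at most $\frac12\kappa\dim W$. On each half of $J$, the function $1-\varphi^2$ is monotone and its support has length at most $1/\kappa$. The second mean value theorem therefore gives

$$\Big|\int_J(1-\varphi^2)\operatorname{tr}\dot S\Big|\le2\kappa\dim W.$$

Summing over the intervals proves (4).

The hypotheses pass to subintervals and subspaces. Applying (4) to lines gives $S(t')-S(t)\ge-5K\kappa I$ for $t\le t'$. Used on $[t_0,t]$ and $[t,t_1]$, this proves (5). ∎

## IV. EXTREMALS ON STRATIFIED GROUPS

In this section, $s\le3$ and $C$ denotes constants depending only on $m$.

### A. Reduction to a Curve in $\mathbb R^m$

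By left invariance, take $g_0$ to be the identity. Let $x(t)=\int_0^tu$ and $\log g=Y_1+Y_2+Y_3$. The equation $\dot Y=u+\frac12[Y,u]+\frac1{12}[Y,[Y,u]]$ gives

$$Y_1=x,\qquad 2Y_2=\int[x,dx],\qquad 3Y_3-\tfrac32[Y_2,Y_1]=\int[x,[x,dx]].$$

We use these three quantities as global coordinates on $G$. Then $\mu\cdot E(u)=\int_xA$, where $A=A_1+A_2+A_3$ and

$$A_1=\mu_1\cdot dx,\qquad A_2=\mu_2\cdot[x,dx],\qquad A_3=\mu_3\cdot[x,[x,dx]].$$

The two-form $B=dA$ is affine, $B(x)=B(0)+Lx$, with $L=0$ when $s\le2$. It is closed, that is,

$$(La)(b,b')+(Lb)(b',a)+(Lb')(a,b)=0. \tag{6}$$

Define the symmetric form $\Phi(v)$, linear in $v$, by $\Phi(v)(a,a)=(La)(a,v)$. For variations $z\in H_0^1$ of $x$, the Euler–Lagrange equation and the second variation of $h+\int_xA$ are

$$\ddot x\cdot a=B(x)(a,\dot x)\quad\text{for all }a\in\mathbb R^m, \tag{7}$$

$$Q(z)=\int\big(|\dot z|^2+B(x)(z,\dot z)+\Phi(\dot x)(z,z)\big)\,dt. \tag{8}$$

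*Definition 4.1:* A *$K$-curve* is a unit speed curve $x:[0,T]\to\mathbb R^m$ that solves (7) for some closed affine two-form $B$, and for which (8) has index less than $K$. Its displacement is $\Delta=x(T)-x(0)$.

The kernel of $DE$ has codimension at most $n-m$ in $H_0^1$. After rescaling time, a nonconstant extremal of index at most $k$ is therefore a $K$-curve with $K=k+n$. Lemma 3.1 applies to (8) with $S=\Phi(x)$, and the increment of $S$ depends only on $\Delta$.

### B. Separating the Scales of the Costate

*Lemma 4.1:* Let $L$ satisfy (6) and let $\delta>0$. There are an orthonormal basis $e_1,\dots,e_m$, an integer $0\le r\le m$, and numbers

$$\rho_1\ge\dots\ge\rho_r>1/\delta=\rho_{r+1}=\dots=\rho_m$$

with the following properties, where $W_i=\operatorname{span}(e_i,\dots,e_m)$ and $W_{m+1}=0$.

(a) For all $i,j$ and all $a\in W_j$, we have $|La|_{W_i}\le2\rho_i\rho_j|a|$.

(b) For each $j\le r$, there are $i(j)\le j$ and unit vectors $b_j,b_j'\in W_{i(j)}$ such that $a\mapsto(La)(b_j,b_j')$ equals $\rho_{i(j)}\rho_j$ at $e_j$ and vanishes on $W_{j+1}$.

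Moreover, $\rho_1=\max\{|L|^{1/2},1/\delta\}$.

*Proof:* Suppose that $W_1,\dots,W_j$ and $\rho_1,\dots,\rho_{j-1}$ have been chosen. For $i\le j$, let $c_{ij}$ be the maximum of $(La)(b,b')$ over unit vectors $a\in W_j$ and $b,b'\in W_i$. Let $\rho_j$ be the least number, not below $1/\delta$, such that $c_{ij}\le\rho_i\rho_j$ for all $i\le j$. When $j>1$, the value $\rho_{j-1}$ is admissible, so $\rho_j\le\rho_{j-1}$.

If $\rho_j>1/\delta$, equality holds for some $i=i(j)$. Take a maximizing triple as $(e_j,b_j,b_j')$. A linear functional vanishes on the orthogonal complement of a unit vector at which it attains its norm, which gives (b). If $\rho_j=1/\delta$, take any unit vector $e_j\in W_j$.

Property (a) holds by construction when $i\le j$. When $i>j$, (6) gives $|La|_{W_i}\le2c_{ji}|a|$ for $a\in W_j$. ∎

### C. The Length Estimate

The next result is the core of the paper. It removes the directions in which the costate is large, at a cost of order $\sqrt{\delta T}$.

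*Proposition 4.2:* Let $x$ be a $K$-curve, and let $\delta>0$ satisfy $|\Delta|\le\delta\le T$. There are a subspace $W$ and a choice of origin in $\mathbb R^m$ with the following properties. Let $w$ be the orthogonal projection of $x$ on $W$, and let $\alpha$ be the one-form $\alpha_x=B(x)(x,\cdot)$. Then $w(0)=0$ and

$$T\le CK^3\sqrt{\delta T}+\Big|\int_w\alpha\Big|, \tag{9}$$

$$|B(w(t))|_W\le CK/\delta,\qquad |L|_W\le2/\delta^2, \tag{10}$$

$$|B(x(t))|\le CK\max\{|L|^{1/2},1/\delta\}. \tag{11}$$

If $|L|\le\delta^{-2}$, then $W=\mathbb R^m$.

*Proof:* Apply Lemma 4.1 and set $W=W_{r+1}$.

*1) Choice of origin.* For $j\le r$, consider the affine function

$$\beta_j(x)=B(x)(b_j,b_j')/\rho_{i(j)}.$$

By (a) and (b), its linear part is $\rho_jx_j+\sum_{l<j}\theta_{jl}\rho_lx_l$, with $|\theta_{jl}|\le2$. This system is triangular. Hence exactly one point of $x(0)+W^\perp$ is a zero of all the $\beta_j$, and we take it as the origin.

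For $j\le r$ and $i\le\min\{r+1,m\}$, put

$$y_j(t)=\rho_jx_j(t),\qquad \gamma_i(t)=|B(x(t))|_{W_i}/\rho_i.$$

Since $|\beta_j(x(t))|\le\gamma_{i(j)}(t)$, inverting the triangular system gives

$$|y_j(t)|\le C\max_{i\le j}\gamma_i(t). \tag{12}$$

*2) Integral bound.* Let $\Gamma$ be one plus the maximum of all the $|y_j|$ and $\gamma_i$ over $[0,T]$. By (a), every vector $v$ satisfies

$$|Lv|_{W_i}+|\Phi(v)|_{W_i}\le4\rho_i\Big(\rho_i|v|+\sum_{l<i}\rho_l|v_l|\Big). \tag{13}$$

Restrict (8) to variations with values in $W_i$, supported in a subinterval $[t_0,t_1]$. By (13), Lemma 3.1 applies with $\kappa=12m\rho_i\Gamma$. Dividing (4) by $\rho_i^2$ and using (13) again gives

$$\int_{t_0}^{t_1}\gamma_i^2\,dt\le C\big(|x(t_1)-x(t_0)|+K\Gamma/\rho_i\big). \tag{14}$$

*3) Pointwise bound.* Fix $t$ and $j\le\min\{r+1,m\}$. Since $1/\rho_j\le\delta\le T$, some subinterval of length $1/\rho_j$ contains $t$. By (14), the mean of $\sum_{i\le j}\gamma_i^2$ over it is at most $CK\Gamma$. It therefore contains a time $t'$ at which

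$$\gamma_i(t')\le C\sqrt{K\Gamma}\quad\text{for all }i\le j.$$

If $j\le r$, then (12) and $|y_j(t)-y_j(t')|\le1$ give $|y_j(t)|\le C\sqrt{K\Gamma}$. This bounds all the $y_j$ at all times. Applying (13) to $v=x(t)-x(t')$ then gives $\gamma_j(t)\le C\sqrt{K\Gamma}$ as well.

Thus $\Gamma\le C\sqrt{K\Gamma}$, so $\Gamma\le CK$. This proves (11). Inequality (14) on $[0,T]$, together with (12) and the Cauchy–Schwarz inequality, now yields

$$\int_0^T|y_j|\,dt\le CK\sqrt{\delta T}. \tag{15}$$

Since $x(0)\in W^\perp$, we also have $|x(0)|+|x(T)|\le CK\delta$.

Suppose $x'$ is obtained from some $x(t)$ by multiplying its first $r$ coordinates by numbers in $[0,1]$. By (a),

$$|B(x')|_{W_i}\le CK\rho_i. \tag{16}$$

This applies to $x'=w(t)$, and in particular to $x'=0$. Together with (a), it proves (10).

*4) Dilation identity.* By (7), $\frac d{dt}(x\cdot\dot x)=1+\alpha_x(\dot x)$. Therefore

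$$T\le CK\delta+\Big|\int_x\alpha\Big|.$$

Since $B$ is closed, Cartan's formula gives

$$d\alpha=3B(x)-B(0). \tag{17}$$

Let $x^j$ be the projection of $x$ on $W_j$. For $j\le r$, apply Stokes' theorem to the strip

$$(t,\sigma)\mapsto x^{j+1}(t)+\sigma x_j(t)e_j,\qquad 0\le\sigma\le1,$$

which lies in $W_j$. By (15)–(17), the flux of $d\alpha$ through it is at most

$$CK\rho_j\int_0^T|x_j|\,dt\le CK^2\sqrt{\delta T}.$$

Each end segment has length at most $CK/\rho_j$, and on it $|\alpha(e_j)|\le CK^2\rho_j\delta$. Hence

$$\Big|\int_{x^j}\alpha-\int_{x^{j+1}}\alpha\Big|\le CK^3\sqrt{\delta T}.$$

Summing over $j\le r$ proves (9). ∎

*Corollary 4.3:* If a $K$-curve stays within distance $\varepsilon$ of a line through $x(0)$, then $T\le CK^7(|\Delta|+\varepsilon)$.

*Proof:* Choose $\delta=T/(CK^6)$ so that the first term on the right of (9) is at most $T/2$. If $\delta<|\Delta|+\varepsilon$, we are done.

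Otherwise, apply Proposition 4.2. Project $x$ first on the line and then on $W$, and call the result $w'$. This curve starts at $0$, has speed at most one, and satisfies $|w-w'|\le\varepsilon$. It lies on a line through the origin, so $\int_{w'}\alpha=0$.

By (10) and (17), both $|B|_W$ and $|d\alpha|_W$ are at most $CK/\delta$ on the segments $[w'(t),w(t)]$. The segment at $t=T$ lies within $2\delta$ of the origin. Stokes' theorem and (9) give $T/2\le CK\varepsilon T/\delta$. Thus $\delta\le CK\varepsilon$. ∎

*Lemma 4.4:* If $m\le3$ and $L\ne0$ satisfies (6), there is a line $\ell$ through the origin such that

$$|L|\operatorname{dist}(v,\ell)\le C\big(|Lv|+|\Phi(v)|\big)\quad\text{for all }v.$$

*Proof:* Suppose that $v\mapsto(Lv,\Phi(v))$ vanishes on a hyperplane, and take $a$ outside it. For $v,v'$ in the hyperplane, (6) gives $(La)(v,v')=0$, while $(La)(a,v)=\Phi(v)(a,a)=0$. Hence $La=0$ and $L=0$, a contradiction.

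The map therefore has rank at least two. By compactness of $\{|L|=1\}$, its second singular value is at least $|L|/C$. Take $\ell$ along the last singular vector. ∎

### D. Proof of Theorem 2.1 for Extremals

Let $K=k+n$. We may assume $d<T$. Fix $\delta\in(d,T)$, and choose a competing curve $\tilde x$ of length at most $\delta$ with the same endpoints in $G$. Since $|\Delta|\le d$, Proposition 4.2 applies. Let $\tilde w$ be the projection of $\tilde x$ on $W$.

Suppose first that $|L|\le\delta^{-2}$ or that $G$ is free of step three. We claim that

$$\int_w\alpha=\int_{\tilde w}\alpha.$$

In the first case, $W=\mathbb R^m$, the origin is $x(0)$, and $\alpha=2A_2+3A_3$. Its integral is determined by the final state. In the second case, $\int_w\alpha$ is the integral along $x$ of a one-form whose coefficients are polynomials of degree at most two. It is thus a combination of iterated integrals of $u$ of order at most three. The final state in the free group determines all of these [14].

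The curve $\tilde w$ stays within $\delta$ of the origin, so (10) gives $|\int_{\tilde w}\alpha|\le CK\delta$. By (9), $T\le CK^6\delta$.

In the remaining case, $m\le3$ and $|L|>\delta^{-2}$. Use (11), and then (5) with $\kappa=CK|L|^{1/2}$. Since $|L|^{1/2}\le|L|\delta$, the vector $v=x(t)-x(0)$ satisfies

$$|Lv|+|\Phi(v)|\le CK^2|L|\delta.$$

By Lemma 4.4, $x$ stays within $CK^2\delta$ of a line through $x(0)$. Corollary 4.3 gives $T\le CK^9\delta$.

Letting $\delta\downarrow d$ and squaring proves (2). The statement on local minimizers is proved in Appendix A. ∎

## V. SYSTEMS WITHOUT SYMMETRY

We use the nilpotent approximation theorem [15]. For an equiregular system, privileged coordinates can be chosen to depend smoothly on their center. Dilate these coordinates by $\rho$ and divide the $X_i$ by $\rho$. As $\rho\to\infty$ and the center tends to $g_\infty$, the resulting fields converge, smoothly on compact sets, to the generators of a stratified group with the same $m$, $s$, and $n$.

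*Proof of Theorem 2.2:* Suppose the theorem fails. Then there are unit speed extremals of index at most $k$ with $T_j\to0$ and $d_j/T_j\to0$. We pass to subsequences freely, and assume that the initial states tend to $g_\infty$.

Let $p$ be the costate, so that $u_a=p\cdot X_a$. Define

$$B_j(t)(e_a,e_b)=-p\cdot[X_a,X_b],\qquad (L_j(t)e_c)(e_a,e_b)=-p\cdot[X_c,[X_a,X_b]].$$

On a stratified group of step at most three, these are the forms $B(x(t))$ and $L$ of Section IV. Set

$$\rho_j=\max_t\max\{1/T_j,\ |B_j(t)|,\ |L_j(t)|^{1/2}\}.$$

Rescale space and time by $\rho_j$ about any point of the $j$th extremal. The rescaled costate has components $u$, $-B_j/\rho_j$, and $-L_j/\rho_j^2$ along the brackets, so it is bounded. The rescaled extremals therefore converge, on bounded intervals, to an extremal of the stratified group with $|B|\le1$ and $|L|\le1$.

Every subarc has index at most $k$, and at most $k+n$ once its endpoint constraint is dropped. The latter bound passes to the limit. Every limit arc is thus an extremal of index at most $k+n$, and a $K$-curve with $K=k+2n$.

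If $\rho_jT_j$ is bounded, the limit has length at least one. It is closed in the group, because $\rho_jd_j\to0$. This contradicts Theorem 2.1. Hence $\rho_jT_j\to\infty$.

Rescale about a time at which the maximum defining $\rho_j$ is attained. The limit is defined on a half line and has $B\not\equiv0$. If $L=0$, then $B$ is a nonzero constant, which contradicts (4) on long intervals. Hence $L\ne0$, so $s=3$ and $m=2$.

Since $|p|\le C\rho_j^2$, we have $|\dot L_j|\le C\rho_j^2$. As $T_j\to0$, it follows that $L_j/\rho_j^2\to L$ uniformly on $[0,T_j]$. All limit arcs therefore have the same $L$.

After a constant rotation of the inputs and a translation of each arc, $B=\lambda x_1\,dx_1\wedge dx_2$ for a fixed $\lambda>0$. Then $|x_1|\le1/\lambda$ and $\operatorname{tr}\Phi(v)=\lambda v_2$. By (4), there is a constant $C_0$ such that every limit arc satisfies

$$\Delta_2+C_0\ge1,\qquad\int x_1^2\,dt\le C(\Delta_2+C_0).$$

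Equation (7) shows that $\ddot x_1=\lambda x_1\dot x_2$, and that $p_2=\dot x_2+\lambda x_1^2/2$ is constant and bounded. The length of the arc is therefore

$$\int(\dot x_1^2+\dot x_2^2)\,dt=[x_1\dot x_1]+p_2\Delta_2-\tfrac32\lambda\int x_1^2\dot x_2\,dt\le C(\Delta_2+C_0).$$

Choose $\tau$ so that $\Delta_2\ge2$ on every limit arc of length $\tau$. For large $j$, the integral of $u_2$ over every interval of length $\tau/\rho_j$ is then at least $1/\rho_j$. Consequently,

$$\int_0^{T_j}u_2\,dt\ge T_j/(2\tau).$$

Take a smooth function $F$ with $X_1F(g_\infty)=0$ and $X_2F(g_\infty)=1$. Its increment along the extremal is $\int u_2\,dt+o(T_j)$. The same increment is $O(d_j)=o(T_j)$, a contradiction. ∎

## VI. RIGID BODIES AND COMPACT GROUPS

*Proof of Theorem 2.4:* Give $\mathfrak h$ an Ad-invariant inner product, and let $l$ be the integrand in (3). Put $\Delta=x(t_f)-x(0)$ and $\sigma=\sup|u|$. We may assume that $\sigma$ exceeds a large constant.

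The Hamiltonian $\frac12|u|_R^2-\frac12|u_d|_R^2-V$ has time derivative $-\partial_tl=O(\sigma)$. Hence $|u(t)|\ge\sigma/C$ for all $t$.

Let $-f$ be the component of $\mu$ dual to $x(t_f)$, and put $M=\operatorname{Ad}_q\partial_\omega l$. Then $|M|\le C\sigma$. Stationarity in $v$ says that the projection of $q^{-1}f$ on $U$ equals $\partial_vl=O(\sigma)$.

Vary $q$ to $\exp(\epsilon\theta)q$, with $\theta\in H_0^1$, and vary $v$ to $v+\epsilon\eta$. The angular velocity becomes

$$\omega+\operatorname{Ad}_{q^{-1}}\big(\epsilon\dot\theta-\tfrac12\epsilon^2[\theta,\dot\theta]\big)+O(\epsilon^3).$$

The second variation is

$$Q(\theta,\eta)=\int\Big(|(\operatorname{Ad}_{q^{-1}}\dot\theta,\eta)|_R^2-M\cdot[\theta,\dot\theta]+V''(\theta,\theta)-f\cdot\theta^2\dot x-2f\cdot\theta q\eta\Big)dt, \tag{18}$$

where $|V''|\le C_V$ for a constant $C_V$. Its index is at most $k+N$.

*1) Bound on $f$.* We claim that $|f|\le C\sigma$. Suppose $|f|/\sigma$ is large. Since $U$ and $\mathfrak hU$ span $\mathbb R^N$, there are unit vectors $\theta_0\in\mathfrak h$ and $v_0\in U$ such that

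$$f\cdot\theta_0q(t)v_0\ge c_0|f|\quad\text{for }0\le t\le\tau:=c_1/\sigma.$$

Here $c_0>0$ is fixed and $c_1>0$ is any sufficiently small constant. Take $\theta=\varphi\theta_0$ and $\eta=\varphi v_0/\tau$, with $\varphi\in H_0^1(0,\tau)$. The bracket term in (18) vanishes. For small $c_1$, half of the last term dominates $f\cdot\theta^2\dot x$. Thus

$$Q\le\int\big(C\dot\varphi^2+(C/\tau^2-c_0|f|/\tau)\varphi^2\big)\,dt. \tag{19}$$

Testing on the first $k+N+1$ sine modes gives $|f|\le C/\tau$, as claimed.

*2) Bound on $M$.* The form $Q(\theta,0)/|R|$ is bounded above by the form of Lemma 3.1 with

$$\Omega(\theta,\theta')=-\frac{M\cdot[\theta,\theta']}{|R|},\qquad S(t)(\theta,\theta)=\frac{C_Vt|\theta|^2-f\cdot\theta^2x(t)}{|R|}.$$

The larger form also has index at most $k+N$, and we may take $\kappa=C\sigma$. Since $[\mathfrak h,\mathfrak h]=\mathfrak h$, we have $|M|\le C\|\Omega\|$. By (4),

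$$\int_0^{t_f}|M|^2dt\le C\sigma(1+|\Delta|).$$

*3) Conclusion.* Combining these bounds,

$$\frac{\sigma^2}{C}\le\int u^TR(u-u_d)\,dt=\int M\cdot\operatorname{Ad}_q\omega\,dt+f\cdot\Delta\le C\sigma\sqrt{\sigma(1+|\Delta|)}+C\sigma|\Delta|.$$

Hence $\sigma\le C(1+|\Delta|)$, and so $h\le C(1+|\Delta|^2)$. Every competitor has $\int|v|^2dt\ge|\Delta|^2/t_f$, which gives $|\Delta|^2\le C(1+h^*)$. The statement on local minimizers is proved in Appendix A. ∎

*Remark 6.1:* With a smooth reference curve, the SO(3) problem of [1, Sec. VII] is of the form (3) with $N=0$. Its local minimizers therefore have angular velocity bounded by a constant that does not depend on the initial attitude or on the terminal cost.

## VII. WORKED EXAMPLES

Sections VII-A to VII-C prove Theorem 2.3. In each, $\dot x=u$, and $\int_xA$ is a smooth function of the final state for a suitable one-form $A$. To obtain an SSC extremal, it suffices to check that $h+\int_xA$ is stationary, with a coercive second variation, for variations $z\in H^1_0$.

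These second variations are compact perturbations of $\int|\dot z|^2$. We use two facts about such forms [13].

- A positive definite one is coercive.
- If one is positive definite on the null space of a nonnegative compact form, then adding a large multiple of the latter makes it coercive.

Appending integrators $\dot x_i=u_i$ increases $m$ without changing the step or the cost ratio.

### A. Step at Least Four

The following curve is a turn-back geodesic in the sense of [9]. Let $F(a)=(3a-a^3)/2$, and solve

$$\dot x_1=\sqrt{1-F(x_1)^2},\qquad\dot x_2=F(x_1),\qquad x(0)=0.$$

Then $\psi=\dot x_1$ is positive on $\mathbb R$, and $x_1\to\pm1$ as $t\to\pm\infty$. The curve is stationary for $A=-F(x_1)\,dx_2$. Since $\ddot\psi=-(FF')'\psi$, the second variation on any bounded interval is

$$\int\Big((\dot z_2-F'z_1)^2+(\dot z_1-\dot\psi z_1/\psi)^2\Big)dt.$$

This is positive definite. By scaling, the same holds for $x^\epsilon(t)=\epsilon x(t/\epsilon)$ on $[-\tau,\tau]$, with $A=-F(x_1/\epsilon)\,dx_2$.

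Thus $x^\epsilon$ is an SSC extremal whenever the integrals $\int x_1^j\,dx_2$, $j\le3$, are smooth functions of the final state. This is so in every free nilpotent group with $m\ge2$ and $s\ge4$. It is also so for

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot y_j=x_1^ju_2\quad(1\le j\le s-1),\qquad s\ge4.$$

Up to a change of state coordinates, this is the chained form of dimension $s+1$. It is a stratified group of step $s$.

The length of $x^\epsilon$ is $2\tau$. As $\epsilon\to0$, the input converges in $L^2$ to $(0,\operatorname{sign}t)$, whose trajectory retraces itself. Hence $d\to0$. This proves all the statements of Theorem 2.3 with $s\ge4$.

### B. Step Three With Three Inputs and No Symmetry

On $\mathbb R^6$, consider

$$\dot x=u\in\mathbb R^3,\qquad\dot y_1=x_1u_2,\qquad\dot y_2=x_3u_1,\qquad\dot y_3=x_1^3u_2+x_3^2u_1.$$

At every point, the brackets of length at most one, two, and three span spaces of dimensions $3$, $5$, and $6$.

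Take the curve $x^\epsilon$ above, with $x_3=0$. The multiplier $-3y_1/(2\epsilon)+y_3/(2\epsilon^3)$ gives

$$A=-F(x_1/\epsilon)\,dx_2+\frac{x_3^2}{2\epsilon^3}\,dx_1.$$

The curve is still stationary. The second variation gains the term $\int(\dot z_3^2+\dot x_1z_3^2/\epsilon^3)\,dt$, which is positive since $\dot x_1>0$. For every fixed $\tau$, however small, $d\to0$ as $\epsilon\to0$. This completes item 3.

### C. A Stratified Group of Step Three With Four Inputs

Take $x\in\mathbb R^4$ and six further states, namely the integrals of

$$x_1dx_2,\quad x_3dx_2,\quad x_1dx_4,\quad x_1^2dx_2,\quad x_1x_3dx_2,\quad x_3^2dx_2.$$

The four control fields generate a stratified Lie algebra with layers of dimensions $4,3,3$. They make $\mathbb R^{10}$ a stratified group, in which $[X_3,X_4]=0$.

For small $\epsilon>0$, put $\lambda=\sqrt{1+\epsilon^2}$ and

$$x(t)=(-\epsilon\cos t,\ \epsilon t,\ \cos t,\ \lambda\sin t),\qquad0\le t\le2\pi-\epsilon.$$

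The function $y=x_1+\epsilon x_3$ vanishes on this curve. Let

$$A=\frac\lambda\epsilon\,x_1\,dx_4+\Big(\Lambda y^2-\frac{yx_3}{\epsilon^2}\Big)dx_2.$$

Along $y=0$, the Euler–Lagrange equations are

$$\ddot x_1=\frac\lambda\epsilon\dot x_4-\frac{x_3\dot x_2}{\epsilon^2},\qquad\ddot x_2=0,\qquad\ddot x_3=-\frac{x_3\dot x_2}\epsilon,\qquad\ddot x_4=-\frac\lambda\epsilon\dot x_1.$$

The curve satisfies them for every $\Lambda$. For variations with $z_1+\epsilon z_3=0$, the second variation is

$$\int\big(\dot z_2^2+\lambda^2\dot z_3^2+\dot z_4^2-2\lambda z_3\dot z_4\big)\,dt.$$

The horizon is less than $2\pi$, so this is positive definite by the isoperimetric inequality for the closed curve $(\lambda z_3,z_4)$. The parameter $\Lambda$ contributes $2\Lambda\epsilon\int(z_1+\epsilon z_3)^2dt$ to the full second variation. For large $\Lambda$, the curve is therefore an SSC extremal.

As $\epsilon\to0$, the curve tends to a unit circle in the $(x_3,x_4)$ plane. Since $X_3$ and $X_4$ commute, this circle is closed in the group. Hence $T\to2\pi$ and $d\to0$. This completes item 2 and the proof of Theorem 2.3. ∎

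### D. A Noncompact Attitude Group

The bound of Theorem 2.4 can fail when $H$ is replaced by a noncompact group, even under full actuation. On $\mathbb R\ltimes\mathbb R^2$, consider

$$\dot a=\omega,\qquad\dot x=(e^av_1,\,e^{2a}v_2),\qquad l=\tfrac12(\omega^2+|v|_R^2),$$

where $p^TR^{-1}p=(2p_1-p_2)^2+(p_1-p_2)^2$. With $p(a)=(e^a,e^{2a})$,

$$l-\dot x_1-\dot x_2=\tfrac12\dot a^2+\tfrac12|v-R^{-1}p(a)|_R^2-\tfrac12+\tfrac12a^2+O(a^3).$$

Hence $a=0$, $v=(2,-1)$ is a unit speed SSC extremal for every length $T$. A competitor can raise $a$ to $\log T$, translate, and lower $a$ again. This gives $d=O(\log T)$. After rescaling to a fixed horizon, $h$ is of order $T^2$, while $h^*=O(\log^2T)$.

## VIII. CONCLUSION

The second-order test performed by a Newton method can carry global information. For minimum-energy steering, we have found the exact ranges of step and input number in which it guarantees a constant-factor approximation on free nilpotent groups, on all stratified groups, and for short extremals of all equiregular systems. A similar guarantee, with an additive constant, holds for the rigid body problems (3).

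The constants have not been optimized, and those of Theorem 2.2 come from a compactness argument. That theorem does not cover abnormal minimizers. Outside the stated ranges, we have not classified the individual groups for which a bound survives. Systems with drift, including torque-controlled bodies, are not treated.

## APPENDIX A
## ABNORMAL LOCAL MINIMIZERS

We use the following open mapping theorem [16, Th. 20.3]. Let $u$ be a critical point of corank $c$ of a smooth map $\mathcal F$ from an open subset of a Banach space to a finite dimensional manifold. Suppose that, for every nonzero covector $\chi$ annihilating the image of $D\mathcal F(u)$, the form $\chi\cdot D^2\mathcal F(u)$ has index at least $c$ on $\ker D\mathcal F(u)$. Then $\mathcal F$ is locally open at $u$.

At a local minimizer, the map $(h,E)$ is not locally open. Hence there is $(\nu,\mu)\ne0$ with $\nu Dh+\mu\cdot DE=0$, such that $\nu D^2h+\mu\cdot D^2E$ has index at most $n$ on $\ker Dh\cap\ker DE$. The form $\mu\cdot D^2E$ is compact, and $D^2h$ is coercive up to a compact form. Therefore $\nu\ge0$. If $\nu>0$, then $u$ is an extremal of index at most $n$.

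*Lemma A.1:* Let $u$ be a local minimizer on a stratified group of step at most three. Then either $u$ is an extremal of index at most $n$, or there is a nonzero closed affine two-form $B$ that vanishes along $x$ and for which $\Phi(x(t))$ is nondecreasing. If $s\le2$, the first alternative holds.

*Proof:* Suppose $\nu=0$, and define $B$ from $\mu$ as in Section IV-A. If $B=0$, then $\mu\cdot E$ depends only on $x(t_f)$. Since $E$ is onto, this forces $\mu_2=\mu_3=0$, and stationarity then gives $\mu_1=0$. Thus $B\ne0$.

For every $\Lambda\ge1$, the form (8) built from $\Lambda B$ has index at most $2n+1$ on $H_0^1$. Inequality (4) with $\kappa=O(\Lambda)$ gives

$$\Lambda^2\int\|B(x)\|^2dt=O(\Lambda).$$

So $B$ vanishes along $x$. When $s\le2$, this is impossible, because $B$ is constant.

We may now take $\kappa=O(\sqrt\Lambda)$. Applying (4) to lines and subintervals, and letting $\Lambda\to\infty$, shows that $\Phi(x(t))$ is nondecreasing. ∎

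*Completion of the proof of Theorem 2.1:* Let $u\neq0$ be a local minimizer, with $x(0)=0$. If the first alternative of Lemma A.1 holds in $G$, Section IV-D applies. Assume the second, so that $s=3$.

Let $\mathfrak v$ be the span of the points $x(t)$, and let $G'$ be the stratified subgroup generated by $\mathfrak v$. Then $u$ is also a local minimizer in $G'$. An affine form on $\mathfrak v$ that vanishes along $x$ is zero. By Lemma A.1, $u$ is therefore an extremal in $G'$ of index at most $n$.

If $G$ is free, so is $G'$. Orthogonal projection on $\mathfrak v$ extends to a homomorphism $G\to G'$ that fixes $G'$ and does not increase length. The optimal costs in $G$ and $G'$ thus agree, and Section IV-D applied in $G'$ proves (2).

If $m\le3$, the second alternative gives $L\ne0$, $Lx(t)=0$, and $0\le\Phi(x(t))\le\Phi(\Delta)$. By Lemma 4.4, $x$ stays within $C|\Delta|$ of a line through the origin. By projection, the line may be taken in $\mathfrak v$. After rescaling time, $x$ is a $2n$-curve in $\mathfrak v$. Corollary 4.3 gives $T\le C(2n)^7|\Delta|\le C(2n)^7d$. ∎

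*Completion of the proof of Theorem 2.4:* Suppose $\nu=0$. Since the attitude is fully actuated, $f\ne0$. Stationarity gives $q^{-1}f\perp U$. The test variations used for (19) are then available for all small $\tau$, and the terms involving $R$ and $V$ are absent from (18). They give

$$Q\le-\frac{c_0|f|}{\tau}\int\varphi^2dt\quad\text{for all }\varphi\in H_0^1(0,\tau).$$

The index is infinite, a contradiction. ∎
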